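# Sign Preservation in Regression Discontinuity Designs Using Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the covariate-adjusted local polynomial estimator for sharp regression discontinuity designs keeps a causal interpretation when the number of covariates is comparable to the number of observations inside the bandwidth. We assume that the covariate distribution is continuous at the cutoff in total variation, that the covariates leave a nonvanishing share of the degrees of freedom, and that the outcomes satisfy continuity and moment conditions. Both sides of the cutoff use the same nonincreasing kernel and bandwidth $h$. The estimator then approaches a weighted average of conditional treatment effects, with weights determined by leverage. If the kernel is concave on its support, the weights are nonnegative for every such covariate distribution and every polynomial order. The triangular kernel is a boundary case: at every odd order, any other kernel that is convex on $[0,1]$ and vanishes at $1$ can reverse the sign of a uniformly positive effect. For local linear regression we give a necessary and sufficient condition on the kernel. With a concave kernel, bias correction using a pilot bandwidth $b=h$ also preserves signs. For the triangular local linear estimator, no fixed ratio $b/h>1$ does. Our counterexamples use subpopulations that the covariates nearly saturate.

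## 1 Introduction

In a Regression Discontinuity (RD) design, units are treated when a score reaches a known cutoff. If mean potential outcomes are continuous in the score, the jump in the mean outcome identifies the average treatment effect at the cutoff (Hahn, Todd and van der Klaauw, 2001). This requires no model for how effects vary across units.

Applied researchers usually estimate the jump by kernel-weighted polynomial regression, and often add covariates. Calonico, Cattaneo, Farrell and Titiunik (2019, henceforth CCFT) derive the implicit estimands of five such regressions. They recommend one covariate coefficient common to both sides, show that it is consistent for a fixed number of balanced covariates, and construct a bias-corrected version. They note that fixed effects are among the admissible regressors. But fixed effects for schools, firms or municipalities can use up a sizable share of the observations inside a bandwidth, and limits with a fixed number of covariates do not describe that case.

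We ask what the recommended estimator estimates in that case, and whether its limit can be negative when treatment benefits everyone. The answer depends on the shape of the kernel, which plays no role in the probability limit when the number of covariates is fixed.

Our main assumptions are that the covariate distribution is continuous at the cutoff in total variation, and that the covariates do not exhaust the local sample. We impose no moment, eigenvalue or sparsity condition on them. Theorem 1 represents the estimand as a weighted average of conditional effects. The main results concern the signs of the weights.

- Every concave kernel gives nonnegative weights at every polynomial order (Theorem 2). This covers the uniform, Epanechnikov and triangular kernels.
- The local linear estimator with kernel $k$ preserves signs if and only if $\int_0^1u(2u-1)k(u)\,du\ge0$. The triangular kernel satisfies this with equality, and it is a boundary case at every odd order (Theorem 3).
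- For concave kernels, bias correction preserves signs when the pilot and main bandwidths are equal. For the triangular local linear estimator, any larger fixed ratio of pilot to main bandwidth permits sign reversal (Theorem 4).

Our paper is related to two literatures. The first studies covariates in RD designs. Kramer and Kreiß (2023) and Ma, Sasaki and Yu (2026) refine and extend the theory for a fixed number of covariates. Kreiss and Rothe (2023) and Arai, Otsu and Seo (2025) allow many covariates but select a small subset under sparsity. Noack, Olma and Rothe (2026) use cross-fitted adjustments, and document by simulation that the conventional estimator deteriorates as covariates are added. Caetano, Caetano and Escanciano (2026) study weighted effects in fuzzy designs. To our knowledge, this literature does not determine the signs of the conventional estimator's weights when the number of covariates is proportional to the local sample size.

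The second literature interprets regressions under heterogeneous effects (Angrist, 1998; de Chaisemartin and D'Haultfœuille, 2020). It is known that fixed effects shift weight toward larger groups (Miller, Shenhav and Grosz, 2023), and that leverage drives the bias of regression adjustment in experiments (Freedman, 2008; Lei and Ding, 2021). Theorem 1 is an RD counterpart of these facts, under the many-regressor asymptotics of Cattaneo, Jansson and Newey (2018). The sign question is harder in RD designs because treatment is interacted with the score. Regressions with several treatment terms generally fail to produce convex averages (Goldsmith-Pinkham, Hull and Kolesár, 2024). We show that a concave kernel rules out this failure.

Section 2 gives the framework and Section 3 derives the estimand. Section 4 contains the main results, Section 5 gives closed-form illustrations, and Section 6 concludes. Proofs are in the appendix.

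## 2 Sharp RD Designs Using Many Covariates

For each $n$, the vectors $(X_i,Z_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., with score $X_i\in\mathbb R$ and covariates $Z_i\in\mathbb R^d$. The law of $X_i$ is fixed. The dimension $d$ and the conditional law of the other variables may change with $n$. Treatment is $T_i=1(X_i\ge0)$, and we observe $Y_i=Y_i(T_i)$. Define
$$m_j(x,z)=\mathbb E[Y_i(j)\mid X_i=x,Z_i=z],\qquad \Delta(z)=m_1(0,z)-m_0(0,z).$$
The standard RD parameter is $\tau=\mathbb E[\Delta(Z_i)\mid X_i=0]$.

Throughout, a *kernel* is a continuous nonincreasing function $k:[0,1]\to[0,1]$ that is positive on $[0,1)$ and has $k(0)=1$. Given a bandwidth $h$ and a fixed order $p\ge0$, put
$$U_i=|X_i|/h,\quad s_i=2T_i-1,\quad K_i=k(U_i)1(U_i<1),\quad r(u)=(1,u,\dots,u^p)'.$$
The covariate-adjusted estimator of CCFT comes from the least squares fit, with weights $K_i$,
$$\tilde Y_i=r(U_i)'\tilde\alpha+\tfrac12s_i\,r(U_i)'\tilde\beta+Z_i'\tilde\gamma,\qquad \tilde\tau=r(0)'\tilde\beta. \tag{1}$$
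This fits a separate polynomial on each side, and $\tilde\tau$ is the difference of the intercepts. If the coefficients are not unique, any solution may be used.

### 2.1 Notation and Regularity Conditions

Integrals without limits are over $[0,1]$, and $\mu_j=\int u^jk(u)\,du$. Let $f$ be the density of $X_i$, and let $\mathcal L_x$ be the law of $Z_i$ given $X_i=x$. The local sample size is approximately $N=\lceil 2f(0)nh\rceil$.

We describe the estimand through a *reference sample* $(U_i^*,Z_i^*)$, $i\le N$, drawn i.i.d. from $\mathrm{Uniform}(0,1)\otimes\mathcal L_0$. The share of degrees of freedom used by the covariates is
$$\kappa_n=\mathbb E[\operatorname{rank}(Z_1^*,\dots,Z_N^*)]/N\le d/N .$$

**Assumption MC.** For $j\in\{0,1\}$, as $n\to\infty$:

(a) $f$ is continuous and positive at $0$, $h\to0$, and $nh\to\infty$.

(b) $\sup_{|x|<h}\|\mathcal L_x-\mathcal L_0\|_{\rm TV}\to0$.

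(c) $\sup_{|x|<h}\mathbb E[Y_i(j)^4\mid X_i=x]=O(1)$ and $\mathbb E[\{m_j(X_i,Z_i)-m_j(0,Z_i)\}^2\mid |X_i|<h]\to0$.

(d) $\limsup\kappa_n<1$.

The covariates may be discrete, heavy-tailed or collinear, and may include several sets of fixed effects. The functions $m_j$ need not be linear.

Part (b) is a distributional balance condition in the spirit of Lee (2008). CCFT need only balance of means, but that alone is insufficient with many covariates. For example, let $V_i$ be a fair coin and $\zeta_i\sim\mathcal N(0,I_n)$, independent of each other and of $X_i$. Set $Z_i=T_iV_i\zeta_i$ and $Y_i(0)=Y_i(1)=V_i$. Then $\mathbb E[Z_i\mid X_i]=0$ and there is no treatment effect. Yet treated units with $V_i=1$ are fitted perfectly and drop out, so $\tilde\tau\to_{\mathbb P}-1/2$.

## 3 Estimation in Sharp RD Designs Using Many Covariates

The leave-one-out leverage of a typical unit is
$$Q=Z_1^{*\prime}\Big(\sum_{i=2}^Nk(U_i^*)Z_i^*Z_i^{*\prime}\Big)^{+}Z_1^*,$$
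where $+$ denotes the Moore–Penrose inverse. We set $Q=\infty$ if $Z_1^*$ is outside the span of $Z_2^*,\dots,Z_N^*$. For $t\in[0,\infty)$ define
$$\ell_t(u)=\frac{tk(u)}{1+tk(u)},\qquad k_t(u)=k(u)\{1-\ell_t(u)\}=\frac{k(u)}{1+tk(u)},$$
and put $\ell_\infty=1$ and $k_\infty=0$. Once the covariates are partialled out, a unit with leverage $t$ effectively has kernel $k_t$, which is lower and flatter than $k$.

For a continuous weight function $w$ that is positive on $[0,1)$, let $\Gamma(w)=\int rr'w$ and $q_w(u)=r(0)'\Gamma(w)^{-1}r(u)$. Then
$$\int q_wPw=P(0)\quad\text{for every polynomial $P$ of degree at most $p$.} \tag{2}$$
Finally, define
$$w_n(u)=\mathbb E[k_Q(u)],\qquad \omega_n(t)=\int q_{w_n}k_t,\qquad \tau_n=\mathbb E[\omega_n(Q)\,\Delta(Z_1^*)].$$

**Theorem 1 (Implicit Estimand).** *Let Assumption MC hold. Then $\tilde\tau$ is unique with probability approaching one, $\mathbb E[\omega_n(Q)]=1$ for all large $n$, and*
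$$\tilde\tau-\tau_n\to_{\mathbb P}0 .$$
*If $\kappa_n\to0$, which holds when $d=o(nh)$, then also $\tau_n-\tau\to0$.*

The weights do not depend on the outcome. A researcher can therefore see which population is represented by rerunning (1) with outcome $T_i\varphi(Z_i)$, for a bounded $\varphi$. By Theorem 1, this estimates $\mathbb E[\omega_n(Q)\varphi(Z_1^*)]$.

The sign of $\omega_n$ is not evident. For $p\ge1$ the polynomial $q_{w_n}$ changes sign, so some observations always receive negative weight. Without covariates this is harmless, because integrating over the score gives every type of unit a total weight of one. With many covariates, $q_{w_n}$ is calibrated to the *average* kernel $w_n$ but integrated against each unit's *own* kernel $k_t$. A high-leverage unit has relatively more mass far from the cutoff, where $q_{w_n}$ can be negative.

Every leverage distribution with finite support in $[0,\infty)$ arises as a limit. Fix probabilities $\pi_j>0$, leverages $t_j\in[0,\infty)$ and effects $\Delta_j$, for $j=1,\dots,J$. A *block design* is constructed as follows.

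- The score is uniform on $[-1,1]$, and each unit independently has type $B_i=j$ with probability $\pi_j$.
- The vector $Z_i$ has $J$ blocks, of lengths $d_j=1+\lfloor N\pi_j\int\ell_{t_j}\rfloor$. Block $B_i$ has independent standard normal entries and the other blocks are zero.
- The outcomes are $Y_i(0)=0$ and $Y_i(1)=\Delta_{B_i}$.

Covariates and potential outcomes are thus independent of the score.

**Lemma 1 (Block Designs).** *If $h\to0$ and $nh\to\infty$, a block design satisfies Assumption MC. Moreover $Q-t_{B_1^*}\to_{\mathbb P}0$, where $B_1^*$ is the type of the first reference unit. Hence*
$$\tilde\tau\to_{\mathbb P}\sum_j\pi_j\Delta_j\int q_wk_{t_j},\qquad w=\sum_j\pi_jk_{t_j}.$$

## 4 Sign Preservation in Sharp RD Designs Using Many Covariates

We call an estimator *sign preserving* if, whenever Assumption MC holds and $\Delta\ge0$, the probability that it falls below $-\epsilon$ tends to zero for every $\epsilon>0$. We say that it *admits a sign reversal* if it converges in probability to a negative constant in some block design with $Y_i(1)-Y_i(0)\ge1$ for every unit.

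### 4.1 Concave Kernels

The key step is an identity for the partial integrals of $q_w$, valid at every polynomial order.

**Lemma 2 (Partial Integrals).** *Let $w$ be absolutely continuous on $[0,1]$ and positive on $[0,1)$. Put $F(v)=\int_0^vq_w$. For $v\in(0,1]$, let $G_v$ be the polynomial $G_v(u)=\{F(v)-F(u)\}/(v-u)$. Then*
$$F(v)\{2-w(0)F(v)\}=v(1-v)w(1)G_v(1)^2+v\int G_v(u)^2\{w(u)+(v-u)w'(u)\}\,du. \tag{3}$$
*If $w$ is concave, then $0\le F(v)\le2/w(0)$, with strict inequalities when $w(v)>0$.*

The last expression in braces is the tangent line of $w$ at $u$, evaluated at $v$. This is why concavity matters. Concavity also passes from $k$ to every $k_t$, and hence to $w_n$, whatever the covariates are.

**Theorem 2 (Concave Kernels).** *Let Assumption MC hold, let $k$ be concave on $[0,1]$, and let $p\ge0$ be arbitrary. The following hold for all large $n$.*

*(a) We have $\omega_n(\infty)=0$ and*
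$$0<\omega_n(t)\le\frac{2\,(1+t)^{-1}}{\mathbb E[(1+Q)^{-1}]}\qquad\text{for all }t\in[0,\infty).$$
*In particular, $\tilde\tau$ is sign preserving.*

*(b) If $\Delta$ takes values in an interval of length $R$, then*
$$|\tau_n-\tau|\le\frac{2\kappa_n}{\mu_0+\kappa_n}\,R\le4\kappa_nR .$$

With a concave kernel, many covariates can change the population being studied, but the estimand remains a convex average of effects. Neither bound grows with $p$, although $q_{w_n}$ oscillates more as $p$ increases.

The order of the bound in (b) cannot be improved. Suppose a share $\kappa_n$ of units have linearly independent covariates and effect $R$, while the others have $Z_i=0$ and no effect. Then $\tau_n=0$ and $\tau=\kappa_nR$.

### 4.2 Sign Reversal and the Triangular Kernel

Some restriction on the kernel is necessary.

**Theorem 3 (Sign Reversal).**

*(a) For any $p$, if $\int q_k<0$, then $\tilde\tau$ admits a sign reversal. The limit of $d/N$ in the example can be taken arbitrarily small.*

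*(b) For $p=1$, $\tilde\tau$ is sign preserving if and only if $\mu_2/\mu_1\ge1/2$. Otherwise it admits a sign reversal.*

*(c) Let $p$ be odd and let $k$ be convex on $[0,1]$ with $k(1)=0$. Then $\tilde\tau$ is sign preserving if and only if $k(u)=1-u$. Otherwise it admits a sign reversal.*

In (b), the line $q_k$ crosses zero at $\mu_2/\mu_1$. A unit with very high leverage has a nearly flat kernel, whose center of mass is close to $1/2$. The criterion asks that this center not lie beyond the crossing point.

The triangular kernel is popular because of its mean squared error optimality at a boundary (Cheng, Fan and Marron, 1997). Theorems 2 and 3 show that it is extremal in a second sense. Holding its endpoints fixed, bending it into a concave kernel preserves signs. Bending it into a convex kernel, however slightly, permits reversal at every odd order.

### 4.3 Bias Correction

CCFT center their confidence intervals at a bias-corrected estimator $\tilde\tau^{\tt bc}(h,b)$. It applies the correction of Calonico, Cattaneo and Titiunik (2014) to $Y_i-Z_i'\tilde\gamma$, with $\tilde\gamma$ from (1). On each side of the cutoff, it subtracts from the intercept the product of two numbers:

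- the intercept of the order-$p$ fit of $U_i^{p+1}$ with weights $K_i$;
- the coefficient on $U_i^{p+1}$ in the order-$(p+1)$ fit of $Y_i-Z_i'\tilde\gamma$ with weights $k(|X_i|/b)1(|X_i|<b)$.

Their application reports both $b=h$ and a data-driven $b>h$. Write $\tau_{n,p}$ for the estimand $\tau_n$ at order $p$.

**Theorem 4 (Bias Correction).**

*(a) Let Assumption MC hold. For any kernel and any $p$, there are constants $\lambda_n\in(0,1]$, not depending on the outcomes, such that*
$$\tilde\tau^{\tt bc}(h,h)=(1-\lambda_n)\tau_{n,p}+\lambda_n\tau_{n,p+1}+o_{\mathbb P}(1).$$
*Hence $\tilde\tau^{\tt bc}(h,h)$ is sign preserving if $k$ is concave.*

*(b) Let $p=1$ and $k(u)=1-u$. For every fixed ratio $b/h>1$, $\tilde\tau^{\tt bc}(h,b)$ admits a sign reversal.*

For the triangular local linear estimator, $b/h=1$ is therefore the only fixed ratio $b/h\ge1$ that preserves signs. When $b>h$, the pilot fit mixes observations that were used to fit $\tilde\gamma$ with observations that were not. The residuals of the first group are shrunk by overfitting, and the pilot fit reads the difference as curvature.

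These are worst-case statements. All our reversals use a subpopulation with very high leverage and a much larger effect than the rest. When $1<b/h\le5/2$, our example also has $d/N$ close to one. The examples mark the limits of the guarantees and do not suggest that reversals are common.

## 5 Numerical Results

The following table evaluates the criterion of Theorem 3(b) for common kernels. All entries are exact.

| Kernel | $k(u)$ | $\mu_2/\mu_1$ | Sign preserving |
|---|---|---|---|
| Uniform | $1$ | $2/3$ | yes, for every $p$ |
| Epanechnikov | $1-u^2$ | $8/15$ | yes, for every $p$ |
| Triangular | $1-u$ | $1/2$ | yes, for every $p$ |
| Biweight | $(1-u^2)^2$ | $16/35$ | not for $p=1$ |
| Tricube | $(1-u^3)^3$ | $110/243$ | not for $p=1$ |
| Triweight | $(1-u^2)^3$ | $128/315$ | not for $p=1$ |

Take $p=1$, and consider a vanishingly rare type with leverage $t$ when all other units have zero leverage. With the triangular kernel its weight is
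$$\int q_kk_t=\frac{6(t+2)\log(1+t)-12t}{t^3}.$$
This is about $0.48$ at $t=1$ and $0.05$ at $t=10$. Its positivity is the classical inequality $\log(1+t)>2t/(2+t)$. With the biweight kernel, the weight behaves like $-5/(9t)$ as $t\to\infty$.

Positive weights can still be far from equal. Use the uniform kernel and group fixed effects. Let half the population belong to one large group, and half to small groups that each have one expected observation in the window. A unit in a small group has $Q=1/M$, where $M$ is asymptotically Poisson with mean one, and $\mathbb E[M/(1+M)]\to e^{-1}$. That half of the population receives a share $1/(1+e)\approx0.27$ of the total weight.

## 6 Conclusion

Under Assumption MC, the covariate-adjusted RD estimator targets a leverage-weighted average of effects at the cutoff. A concave kernel makes this average convex at every polynomial order, and bias correction with $b=h$ keeps it convex. The guarantee can fail for other kernels and, for the triangular local linear estimator, with a wider pilot bandwidth. Our results concern probability limits with a common main bandwidth on both sides. We do not provide distribution theory, and for $p\ge2$ we do not classify all nonconcave kernels.

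## Appendix: Proofs

The letters $c$, $c'$ and $C$ denote positive constants that do not depend on $n$.

### A.1 Preliminaries

Given weights $K_i\in(0,1]$ and a regressor matrix $\mathbf Z$, let $K=\operatorname{diag}(K_i)$, and let $H$ be the orthogonal projection onto the columns of $K^{1/2}\mathbf Z$. Call $A=K^{1/2}(I-H)K^{1/2}$ the *annihilator* of $\mathbf Z$. It satisfies $0\preceq A\preceq I$.

*Stability.* Adding a column increases $H$ by a projection of rank at most one. It therefore lowers the diagonal entries of $A$ by a total of at most one. Deleting an observation is equivalent to adding its dummy as a column, if absent observations are assigned $A_{ii}=0$. So if $A$ and $A^*$ differ by $m$ additions or deletions of columns or observations,
$$\sum_i(A_{ii}-A_{ii}^*)^2\le\sum_i|A_{ii}-A^*_{ii}|\le m. \tag{4}$$

*Leverage.* In the reference sample with regressors $Z_i^*$, the Sherman–Morrison formula gives $H_{11}=\ell_Q(U_1^*)$ and $A_{11}=k_Q(U_1^*)$. These identities also hold when $Q=\infty$, since then $H_{11}=1$. As $U_1^*$ is independent of $(Q,Z_1^*)$ and $\operatorname{tr}H$ is the rank, $\kappa_n=\mathbb E\int\ell_Q$.

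Put $\bar\ell=\mathbb E[\ell_Q(0)]=1-w_n(0)$. Since $k\le1$, we have $\ell_t\ge\ell_t(0)k$ and $k_t\ge k_t(0)k$. Hence
$$\bar\ell\le\kappa_n/\mu_0,\qquad w_n(0)k\le w_n\le k. \tag{5}$$
For $u\le1-\delta$ we have $1+Qk(u)\ge k(1-\delta)(1+Q)$. Therefore $1-\kappa_n\le\delta+w_n(0)/k(1-\delta)$, and Assumption MC(d) gives $\liminf w_n(0)>0$. By (5), $\Gamma(w_n)^{-1}$ and $\omega_n$ are uniformly bounded for large $n$. Note also that $w_n/k=\mathbb E[(1+Qk)^{-1}]$ is nondecreasing on $[0,1)$.

From now on, vectors are indexed by $\mathcal I=\{i:U_i<1\}$, and $A$ is the annihilator of the regressors $(r(U_i),Z_i)$. Write $s\circ y$ for the vector $(s_iy_i)$. By Assumption MC(a), $|\mathcal I|/N\to_{\mathbb P}1$.

**Lemma 3.** *Let Assumption MC hold. Let $\phi_i=\phi(U_i)$ for a bounded function $\phi$. Let $y_i=y_n(U_i,Z_i)$, where $\mathbb E[y_i^2\mid U_i<1]$ and $\mathbb E[y_n(U_1^*,Z_1^*)^2]$ are bounded. Then*
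$$\frac{(s\circ\phi)'Ay}{N}=o_{\mathbb P}(1),\qquad \frac{(s\circ\phi)'A(s\circ y)}{N}=\mathbb E\int\phi(u)k_Q(u)y_n(u,Z_1^*)\,du+o_{\mathbb P}(1).$$

*Proof. Step 1: reduction to the diagonal.* Given $\mathcal I$, the triples $(s_i,U_i,Z_i)$, $i\in\mathcal I$, are i.i.d. By MC(a) and MC(b), their law is within $\epsilon_n\to0$ in total variation of the product of a fair sign, a uniform variable and $\mathcal L_0$.

Let $\eta_i=\mathbb E[s_i\mid U_i,Z_i]$. The variable $s_i\eta_i$ is bounded by one and has mean zero under the product law. Thus $\mathbb E[\eta_i^2\mid U_i<1]=\mathbb E[s_i\eta_i\mid U_i<1]\le2\epsilon_n$. It follows that $\|\eta\|=o_{\mathbb P}(\sqrt N)$, while $\|y\|=O_{\mathbb P}(\sqrt N)$.

Condition on all $(U_i,Z_i)$. This fixes $W=\operatorname{diag}(\phi)A\operatorname{diag}(y)$. The variables $\xi_i=s_i-\eta_i$ are then independent, centered and bounded, with variances $1-\eta_i^2$. We have $\|W\|_F\le C\|y\|$, and $\|Wx\|\le C\|y\|$ whenever $\max_i|x_i|\le1$. Hence
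$$s'W\mathbf 1=\eta'W\mathbf 1+\xi'W\mathbf 1=o_{\mathbb P}(N)+O_{\mathbb P}(\sqrt N),$$
which is the first claim.

Next, $s'Ws=\eta'Ws+\xi'W\eta+\xi'W\xi$. The first two terms are $o_{\mathbb P}(N)$ by the same bounds. The third has conditional mean $\sum_iW_{ii}(1-\eta_i^2)$ and conditional variance at most $C\|W\|_F^2$. Since $\sum_i|W_{ii}|\eta_i^2\le C\|y\|\|\eta\|$,
$$s'Ws=\sum_i\phi_iA_{ii}y_i+o_{\mathbb P}(N).$$

*Step 2: passage to the reference sample.* Couple the first $\min(|\mathcal I|,N)$ pairs $(U_i,Z_i)$ in the window with the reference pairs, so that each agrees with its partner with probability at least $1-\epsilon_n$. Let $A^*$ be the annihilator of the $Z_i^*$. Then $A$ and $A^*$ differ by $p+1$ columns and $o_{\mathbb P}(N)$ observations. By (4) and Cauchy–Schwarz, the last sum equals $S^*+o_{\mathbb P}(N)$, where
$$S^*=\sum_{i\le N}\phi(U_i^*)A^*_{ii}\,y_n(U_i^*,Z_i^*).$$

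*Step 3: concentration.* Truncating $y_n$ at $\pm M$ changes $S^*/N$ by at most $C/M$ in $L^1$. By (4), replacing one observation changes the truncated sum by at most $CM$. The Efron–Stein inequality bounds its variance by $CNM^2$. Taking $M=N^{1/4}$ gives $(S^*-\mathbb ES^*)/N\to_{\mathbb P}0$. Finally, $A_{11}^*=k_Q(U_1^*)$ with $U_1^*$ independent of $(Q,Z_1^*)$, so $\mathbb ES^*/N$ is the stated expression. ∎

### A.2 Proof of Theorem 1

Write
$$Y_i=\bar m(Z_i)+\tfrac12s_i\Delta(Z_i)+\delta_i+\varepsilon_i,$$
where $\bar m=\{m_0(0,\cdot)+m_1(0,\cdot)\}/2$, $\delta_i=m_{T_i}(X_i,Z_i)-m_{T_i}(0,Z_i)$, and $\mathbb E[\varepsilon_i\mid X_i,Z_i]=0$. By MC(c), $\|\delta\|=o_{\mathbb P}(\sqrt N)$, and $\bar m$ and $\Delta$ satisfy the moment conditions of Lemma 3.

Let $\sigma_i^2=\mathbb E[\varepsilon_i^2\mid X_i,Z_i]$. The fourth-moment bound gives $\max_{\mathcal I}\sigma_i^2\le(\sum_{\mathcal I}\sigma_i^4)^{1/2}=O_{\mathbb P}(\sqrt N)$. So, given the scores and covariates, $(s\circ\phi)'A\varepsilon$ has mean zero and variance $O_{\mathbb P}(N^{3/2})$. Lemma 3 now yields, for bounded $\phi$,
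$$\frac2N(s\circ\phi)'AY=\int\phi\,g_n+o_{\mathbb P}(1),\qquad g_n(u)=\mathbb E[k_Q(u)\Delta(Z_1^*)].$$

Let $D$ have rows $s_ir(U_i)'$. By Lemma 3, $D'AD/N=\Gamma(w_n)+o_{\mathbb P}(1)$, which is invertible with probability approaching one. Partialling out in (1) gives $D'AD\tilde\beta=2D'AY$. Hence
$$\tilde\beta=\beta_n+o_{\mathbb P}(1),\qquad \beta_n=\Gamma(w_n)^{-1}\int rg_n,$$
and $r(0)'\beta_n=\int q_{w_n}g_n=\tau_n$. By (2), $\mathbb E[\omega_n(Q)]=\int q_{w_n}w_n=1$.

If $\kappa_n\to0$, then $\bar\ell\to0$ by (5). Since $0\le k-k_t\le\ell_t(0)$, we get $w_n\to k$ uniformly and $\omega_n(Q)\to1$ in $L^2$. Cauchy–Schwarz gives $\tau_n-\tau\to0$. ∎

For later use, the residuals $\tilde e_i=Y_i-\tilde Y_i$ satisfy $K\tilde e=A(Y-D\tilde\beta/2)$. The same limits therefore give, for bounded $\phi$,
$$\frac2N\sum_{i\in\mathcal I}s_i\phi(U_i)K_i\tilde e_i=\int\phi\,(g_n-w_nr'\beta_n)+o_{\mathbb P}(1). \tag{6}$$

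### A.3 Proof of Lemma 1

We use a standard leave-one-out argument from random matrix theory, as in Silverstein and Bai (1995), and the following bound (Davidson and Szarek, 2001, Theorem II.13). For $m\ge d$, all singular values of an $m\times d$ standard Gaussian matrix lie in
$$[\sqrt m-\sqrt d-x,\ \sqrt m+\sqrt d+x]\quad\text{with probability at least }1-2e^{-x^2/2}. \tag{7}$$

The type is almost surely a function of $Z_i$, so MC(a)–(c) are immediate. Part (d) holds because $d/N\to\sum_j\pi_j\int\ell_{t_j}<1$.

Leverages are computed block by block. Fix $j$, and consider the $N_j$ reference units of type $j$, with Gaussian blocks $\zeta_i$ and weights $K_i^*=k(U_i^*)$. Then $N_j/N\to_{\mathbb P}\pi_j$ and $d_j/N_j\to_{\mathbb P}\int\ell_{t_j}<1$. Put $S=\sum_iK_i^*\zeta_i\zeta_i'$ and $S_i=S-K_i^*\zeta_i\zeta_i'$.

Choose $c>0$ with $\mathbb P(k(U_1^*)\ge c)>\int\ell_{t_j}$. Applying (7) to the units with weight at least $c$ shows, for each given $i$, that $\lambda_{\min}(S_i)\ge c'N$ with probability approaching one. On this event, $Q_i=\zeta_i'S_i^{-1}\zeta_i$ has conditional mean $\operatorname{tr}S_i^{-1}$ and conditional variance $2\operatorname{tr}S_i^{-2}=O(1/N)$. Also, by Sherman–Morrison, $\hat t=\operatorname{tr}S^{-1}$ differs from $\operatorname{tr}S_i^{-1}$ by at most $1/(c'N)$. Thus $Q_i-\hat t\to_{\mathbb P}0$.

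The function $\ell_t(u)$ is bounded, 1-Lipschitz in $t$, and monotone in $u$. The trace identity, exchangeability and the Glivenko–Cantelli theorem give, in turn,
$$\frac{d_j}{N_j}=\frac1{N_j}\sum_i\ell_{Q_i}(U_i^*)=\frac1{N_j}\sum_i\ell_{\hat t}(U_i^*)+o_{\mathbb P}(1)=\int\ell_{\hat t}+o_{\mathbb P}(1).$$
Since $t\mapsto\int\ell_t$ is continuous and strictly increasing, $\hat t\to_{\mathbb P}t_j$. The limit of $\tilde\tau$ follows from Theorem 1 and bounded convergence. ∎

### A.4 Proof of Lemma 2

Write $G=G_v$. It has degree at most $p$, and $G(0)=F(v)/v$. Differentiating $F(u)=F(v)-(v-u)G(u)$ gives $q_w=G-(v-u)G'$. In particular, $G$ is not the zero polynomial. By (2) and integration by parts,
$$
\begin{aligned}
G(0)=\int q_wGw&=\int G^2w-\frac12\int(v-u)\,w\,(G^2)'\\
&=\frac v2w(0)G(0)^2+\frac{1-v}2w(1)G(1)^2+\frac12\int G^2\{w+(v-u)w'\}.
\end{aligned}
$$
Multiplying by $2v$ gives (3).

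If $w$ is concave, then $w(u)+(v-u)w'(u)\ge w(v)$ for almost every $u$. Hence $F(v)\{2-w(0)F(v)\}\ge v\,w(v)\int G^2$, which gives the remaining claims. ∎

### A.5 Proof of Theorem 2

The map $x\mapsto x/(1+tx)$ is increasing and concave. So each $k_t$, and therefore $w_n$, is continuous and concave. In particular $w_n$ is absolutely continuous, and Lemma 2 applies to it.

For a continuous, nonnegative and nonincreasing $\phi$, integration by parts gives
$$\int q_{w_n}\phi=F(1)\phi(1)+\int F\,d(-\phi)\in\Big[0,\ \frac{2\phi(0)}{w_n(0)}\Big]. \tag{8}$$

(a) Take $\phi=k_t$ in (8). This gives the upper bound and nonnegativity. Let $t<\infty$. If $k$ is not constant, then $d(-k_t)$ has positive mass in $(0,1)$, where $F>0$. If $k$ is constant, then $w_n(1)>0$, so $F(1)k_t(1)>0$. In both cases $\omega_n(t)>0$.

(b) Let $\mathcal A=\{\omega_n(Q)<1\}$, $\pi=\mathbb P(\mathcal A)$ and $\theta=\mathbb E[\{1-\omega_n(Q)\}1_{\mathcal A}]$. Because the weights have mean one, $|\tau_n-\tau|\le\theta R$. Because they are nonnegative, $\theta\le\pi$. Since $1_{\mathcal A}-\pi$ has mean zero,
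$$\theta=\mathbb E[(\pi-1_{\mathcal A})\,\omega_n(Q)]=\mathbb E\Big[(1_{\mathcal A}-\pi)\int q_{w_n}(k-k_Q)\Big].$$
The function $k-k_Q=k\ell_Q$ is nonnegative and nonincreasing. By (8), the inner integral lies in $[0,\,2\ell_Q(0)/(1-\bar\ell)]$. Therefore
$$\theta\le(1-\pi)\frac{2\bar\ell}{1-\bar\ell}\le(1-\theta)\frac{2\bar\ell}{1-\bar\ell},$$
so $\theta\le2\bar\ell/(1+\bar\ell)$. Now use (5), and $\mu_0\ge1/2$, which holds by concavity. ∎

### A.6 Proof of Theorem 3

(a) As $t\to\infty$, $t\int q_kk_t=\int q_k\ell_t\to\int q_k<0$. Fix $t$ with $\int q_kk_t<0$. Take a block design with leverages $(0,t)$, probabilities $(1-\epsilon,\epsilon)$ and effects $(1,1+M)$. Then $w=(1-\epsilon)k+\epsilon k_t$, so $\int q_wk_t<0$ for all small $\epsilon$. By Lemma 1,
$$\tilde\tau\to_{\mathbb P}1+M\epsilon\int q_wk_t,$$
which is negative for large $M$. In this design $\lim d/N\le\epsilon$.

(b) For $p=1$, $q_w$ is a positive multiple of $u_w-u$, where $u_w=\int u^2w/\int uw$. If $u_k=\mu_2/\mu_1<1/2$, then $\int q_k<0$ and part (a) applies.

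Suppose $u_k\ge1/2$. The ratio $w_n/k$ is nondecreasing, so it has nonnegative covariance with $u$ under the density proportional to $uk(u)$. Hence $u_{w_n}\ge u_k\ge1/2$. Since $k_t$ is nonincreasing,
$$\int(u_{w_n}-u)k_t\ge\int(\tfrac12-u)k_t\ge0 .$$
So $\omega_n\ge0$, and Theorem 1 gives sign preservation.

(c) The triangular kernel is covered by Theorem 2. For any other such $k$, convexity gives $k(u)+(1-u)k'(u)\le k(1)=0$ almost everywhere. The inequality is strict on a set of positive measure, since otherwise $k(u)/(1-u)$ would be constant.

For $\theta\in[0,1]$, put $w^\theta=(1-\theta)(1-u)+\theta k$ and $\Phi(\theta)=\int q_{w^\theta}$. The function $\Phi$ is continuous. Identity (3), applied to $w^\theta$ at $v=1$, gives
$$\Phi(\theta)\{2-\Phi(\theta)\}=\theta\int G_1^2\,\{k+(1-u)k'\}<0\qquad(0<\theta\le1).$$
Thus $\Phi(\theta)\notin[0,2]$ for $\theta>0$.

By (2), $q_{w^0}$ is orthogonal to all polynomials of degree below $p$ under the symmetric weight $u(1-u)$. As $p$ is odd, $q_{w^0}$ is antisymmetric about $1/2$, so $\Phi(0)=0$. Continuity forces $\Phi(1)<0$, and part (a) applies. ∎

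### A.7 Proof of Theorem 4

**Part (a).** Let $q_w^+$ denote $q_w$ at order $p+1$, and let $P_w$ be the monic orthogonal polynomial of degree $p+1$ for $w$. Expanding in orthogonal polynomials gives
$$q_w^+=q_w+c_wP_w,\qquad c_w=P_w(0)\Big/\int P_w^2w .$$
Since $Q$ does not depend on $p$, it follows that $\tau_{n,p+1}-\tau_{n,p}=c_{w_n}\int P_{w_n}g_n$.

By the omitted-variable formula, $\tilde\tau^{\tt bc}(h,h)$ is the unadjusted order-$(p+1)$ estimator applied to $Y_i-Z_i'\tilde\gamma$. It therefore equals $\tilde\tau$ plus that estimator applied to the residuals $\tilde e_i$. We have $\sum_iK_i\tilde e_i^2\le\sum_iK_iY_i^2=O_{\mathbb P}(N)$. So replacing the two one-sided polynomial Gram matrices by their common limit costs $o_{\mathbb P}(1)$. By (6),
$$\tilde\tau^{\tt bc}(h,h)-\tilde\tau=\int q_k^+\,(g_n-w_nr'\beta_n)+o_{\mathbb P}(1).$$

By the definition of $\beta_n$, the function $g_n-w_nr'\beta_n$ integrates to zero against every polynomial of degree at most $p$. We may thus replace $q_k^+$ by $c_kP_{w_n}$. As $\int P_{w_n}w_nr=0$, the integral equals $c_k\int P_{w_n}g_n$. This proves the expansion, with
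$$\lambda_n=\frac{c_k}{c_{w_n}}=\frac{P_k(0)}{P_{w_n}(0)}\cdot\frac{\int P_{w_n}^2w_n}{\int P_k^2k}.$$

The second factor lies in $(0,1]$, because $\int P_{w_n}^2w_n\le\int P_k^2w_n\le\int P_k^2k$. The first factor is the ratio of the products of the zeros, all of which lie in $(0,1)$.

We use Markov's theorem (Szegő, 1975, Theorem 6.12.2). If two weight functions are positive and continuous on $(0,1)$ and their ratio is increasing, then each zero of the numerator's orthogonal polynomial is at least the corresponding zero of the denominator's. The statement extends to nondecreasing ratios on multiplying by $e^{\epsilon u}$ and letting $\epsilon\downarrow0$. Applied to $w_n/k$, it shows that the first factor also lies in $(0,1]$. Sign preservation follows from Theorem 2 at orders $p$ and $p+1$.

**Part (b).** Let $a=h/b\in(0,1)$ and consider a block design. Define $\tilde e_i=Y_i-\tilde Y_i$ for all $i$ with $U_i<1/a$.

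*Step 1: the coefficients are bounded.* Within type $j$, keep the observations with $K_i\ge c$, with $c$ chosen as in A.3. Project out the four polynomial regressors, which depend only on the scores. In orthonormal coordinates, what remains of block $j$ is a standard Gaussian matrix with at most four fewer rows. By (7), with probability approaching one, $\sum_iK_i\tilde Y_i^2\ge c'N\|\tilde\gamma\|^2$.

Since $\sum_iK_i\tilde Y_i^2\le\sum_iK_iY_i^2=O_{\mathbb P}(N)$, we get $\|\tilde\gamma\|=O_{\mathbb P}(1)$. The upper bound in (7) then gives $\sum_{U_i<1/a}(Z_i'\tilde\gamma)^2=O_{\mathbb P}(N)$. Consequently $\tilde\alpha$ and $\tilde\beta$ are $O_{\mathbb P}(1)$, and $\sum_{U_i<1/a}\tilde e_i^2=O_{\mathbb P}(N)$.

*Step 2: the limit.* On each side, the local linear intercept of $U_i^2$ converges to $\int(6-12u)(1-u)u^2\,du=-1/10$. The quadratic coefficient of the pilot fit is unaffected by linear terms, so it can be computed from $\tilde e_i$. Replacing the pilot Gram matrices by their limits gives
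$$\tilde\tau^{\tt bc}(h,b)-\tilde\tau=\frac2N\sum_{U_i<1/a}s_i\chi(U_i)\tilde e_i+o_{\mathbb P}(1),\qquad \chi(u)=6a^3(1-au)(1-8au+10a^2u^2).$$
Here $\chi$ is the unique product of $1-au$ and a quadratic with $\int_0^{1/a}(1,u,u^2)\chi=(0,0,1/10)$.

Let $\beta=\lim\beta_n=\Gamma(w)^{-1}\sum_j\pi_j\Delta_j\int rk_{t_j}$, and split the sum into three ranges.

- For $U_i\le1-\delta$, apply (6) with $\phi=1_{[0,1-\delta]}\,\chi/k$. The limit is $\sum_j\pi_j\int_0^{1-\delta}\chi\,(1-\ell_{t_j})(\Delta_j-r'\beta)$.
- For $1-\delta<U_i<1$, Cauchy–Schwarz bounds the contribution by $\{\sqrt\delta+o_{\mathbb P}(1)\}$ times an $O_{\mathbb P}(1)$ variable that does not depend on $\delta$.
- For $1\le U_i<1/a$, condition on the scores and the data in the main window. The terms $Z_i'\tilde\gamma$ are then independent and centered, with variance at most $\|\tilde\gamma\|^2$, so they contribute $o_{\mathbb P}(1)$. By the law of large numbers, the other terms converge to $\sum_j\pi_j\int_1^{1/a}\chi\,(\Delta_j-r'\beta)$.

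Let $\delta\downarrow0$, and use the fact that $\chi$ integrates linear functions to zero on $[0,1/a]$. We obtain
$$\tilde\tau^{\tt bc}(h,b)\to_{\mathbb P}r(0)'\beta-\sum_j\pi_j\int_0^1\chi\,\ell_{t_j}(\Delta_j-r'\beta). \tag{9}$$

*Step 3: a negative weight.* The limit (9) is linear in the effects and equals one when all effects equal one. It therefore suffices to make it negative for the effects $(0,0,1)$. Adding a large multiple of these to $(1,1,1)$ then gives a reversal.

Take leverages $(0,M,t)$ and probabilities $(1-\pi-\epsilon,\pi,\epsilon)$. In (9), let $M\to\infty$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Then $r'\beta/\epsilon\to L_t/(1-\pi)$, where $L_t=r'\Gamma(k)^{-1}\int rk_t$. The resulting limit is
$$\Omega(\pi,t)=\frac{L_t(0)+\pi\int_0^1\chi L_t}{1-\pi}-\int_0^1\chi\ell_t .$$
As $t\to\infty$, $tL_t(u)\to r(u)'\Gamma(k)^{-1}(1,1/2)'=6u$. Direct integration gives
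$$\int_0^1\chi=3a^3(1-a)^2(2-5a),\qquad \int_0^1u\chi=3a^3(1-a)^2(1-4a).$$

If $a<2/5$, then for any fixed $\pi\in(0,1)$, $\Omega(\pi,t)\to-\int_0^1\chi<0$ as $t\to\infty$.

If $2/5\le a<1$, then $t\{L_t(0)+\int_0^1\chi L_t\}\to6\int_0^1u\chi<0$. Fix a $t$ for which the term in braces is negative. Then $\Omega(\pi,t)\to-\infty$ as $\pi\uparrow1$.

In both cases $\Omega(\pi,t)<0$ for some $\pi\in(0,1)$ and finite $t$. Choosing $\epsilon$ small and then $M$ large makes (9) negative. ∎
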